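# The Monte-Carlo method for filtering with noise-free integral observations

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

**1)** Consider an $\mathbb R^d$-valued state process and an $\mathbb R^q$-valued observation process given by

$$dX_t=a(X_t)dt+b(X_t)dW_t,\qquad \mathcal L(X_0)=\mu,\tag{1.1}$$

$$Y_t=A_t+\sigma W'_t,\qquad A_t=\int_0^t h(X_s)\,ds,\tag{1.2}$$

where $W$ and $W'$ are independent Wiener processes. We see the values $y_1,\dots,y_N$ of $Y_1,\dots,Y_N$, and we want the filter $\pi_Nf=E(f(X_N)\mid Y_1=y_1,\dots,Y_N=y_N)$.

Del Moral, Jacod and Protter [6] grade a Monte-Carlo algorithm by the exponent $\alpha$ for which $r$ simulated variables give a mean error of order $r^{-1/\alpha}$. When $\sigma$ is invertible and $h,f$ are Lipschitz (their Case B), they obtain $\alpha=4$. In their closing comments they note that the problem still makes sense for singular $\sigma$, such as $\sigma=0$. They suggest, without proof, using their Case C algorithm, which weights each particle by a kernel applied to the difference between its simulated observation and the real one.

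The analysis of that algorithm requires a smooth transition density for $(X,Y)$. For singular $\sigma$, the usual way to obtain one is to assume that $h$ is smooth and that Hörmander's condition holds. We ask what happens when **nothing is assumed on $h$ beyond boundedness and measurability**. For instance, $Y$ could record the time spent in an arbitrary Borel set. One might expect $\alpha$ to deteriorate as $h$ becomes rougher or flatter. We show that it does not, except at observations of one explicit kind, where no rate at all can be guaranteed.

**2)** The following assumptions are in force throughout.

**(E)** The functions $a,b$ are bounded and Lipschitz, $bb^*$ is uniformly non-degenerate, and $\mu$ has moments of all orders.

**(B)** The function $h$ is bounded and Borel, and the $q\times q$ matrix $\sigma$ is singular.

Let $\mathbb K=\ker\sigma^*$ be the space of noise-free directions, and let $\Lambda$ be the orthogonal projection on it. Set $y_0=0$ and $z_k=y_k-y_{k-1}$. We write $\|f\|$ for the sup-norm and $\|f\|'$ for the sup-norm plus the Lipschitz constant. Our results are these.

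**Smoothness (Theorem 4.1).** There is a set $\mathcal E\subset\mathbb R^q$, of Hausdorff dimension at most $q-1$ and independent of $\mu$, outside which the law of $(X_1,Y_1)$ has Taylor expansions of every order in the $Y$ variable. We call an observation *regular* if no $z_k$ lies in $\mathcal E$ and its likelihood is positive.

**Regular observations (Theorem 4.3).** Almost surely the observation is regular, unless some $\Lambda z_k$ lies in one of countably many proper affine subspaces of $\mathbb K$. Each of these subspaces contains the image under $\Lambda h$ of a set of positive measure. In particular, the observation is almost surely regular under the condition

**(F)** The set $\{x:\theta\cdot h(x)=c\}$ is Lebesgue-null for every unit vector $\theta\in\mathbb K$ and every real $c$.

**Rates (Theorems 5.1 and 5.2).** At every regular observation and for every $\alpha>2$, an explicit algorithm achieves

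$$E\big(|\hat\Pi^r_Nf-\pi_Nf|\big)\le \frac{B_N\|f\|'}{r^{1/\alpha}}.\tag{1.3}$$

Its tuning depends only on $\alpha,q,N,r$. The interacting algorithm of [6], with a signed kernel, achieves every $\alpha>4$.

**Other observations (Proposition 6.1).** Without regularity, every algorithm can be made to converge arbitrarily slowly, even with a $C^\infty$ function $h$.

**3)** Under Hörmander's condition, the approximation of densities by the Euler scheme is due to Bally and Talay [1]. For noisy observations, the costs in [6] were reduced by multilevel particle filters [11]. Recent algorithms [2], [17] handle noise-free observations of a function of the current state. Those methods work from a transition density, which our pair $(X,Y)$ need not have.

Absolute continuity and bounded densities of scalar integral functionals were studied, under conditions on the integrand, by Borisov [3], Lifshits [14], and Davydov and Sun [5]. Theorem 4.3 overlaps with this work in the scalar case. Decay of the Fourier transform of $A_1$ for rough $h$ is studied in fluid mechanics under quantitative non-degeneracy conditions on $h$; see Wei [16] and Galeati and Gubinelli [8]. We know of no earlier smoothness theorem, or rate for this filter, valid for arbitrary $h$.

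Our proof differentiates with respect to a change of clock, which avoids differentiating $h$. Deforming time to obtain integration by parts is a known device on Poisson space [4]. The multilevel method is due to Giles [9], and its combination with higher-order kernels appears in [10].

**4)** Section 2 contains the change of clock and the Euler scheme. Section 3 constructs $\mathcal E$ by locating the paths along which $A$ is nearly linear in some direction. Section 4 shows that only these paths create singularities. The algorithms are in Section 5, and Section 6 discusses the limits of the results.

## 2 Preliminaries

Constants $C$ change from line to line, and $P_x,E_x$ refer to $X_0=x$. The generator of $X$ is $L$. For $p\ge0$ we set $|f|_p=\sup_x|f(x)|/(1+|x|)^p$.

**2-1)** We use the following classical consequences of (E). For $t\le 1$, the variable $X_t$ has under $P_x$ a density bounded by $Ct^{-d/2}$ (see [7]). For $t\le N$,

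$$P_x\Big(\sup_{s\le t}|X_s-x|>R\Big)\le Ce^{-R^2/(Ct)}.\tag{2.1}$$

For $p\ge d+1$, Krylov's estimate [12, Chapter 2] gives

$$E_x\int_0^N|g(X_t)|\,dt\le C\|g\|_{L^p}.\tag{2.2}$$

Both bounds hold uniformly over Itô processes whose coefficients satisfy the same boundedness and ellipticity bounds, hence for the Euler scheme. Finally, for $1<p<\infty$ there is $\lambda_0>0$ such that $\lambda_0-L$ is an isomorphism from $W^{2,p}(\mathbb R^d)$ onto $L^p(\mathbb R^d)$ (see [13]).

**2-2) A change of clock.** The next estimate replaces Malliavin calculus. Its essential feature is uniformity in $\xi$.

**Proposition 2.1** *Let $J\ge1$ and $0<t_0\le1/2$. Let $e:[0,1]\to\mathbb R$ and $\eta:[0,1]\to\mathbb R^q$ be smooth and vanish on $[0,t_0]$, with $\int_0^1 e=0$ and $\|e\|_{C^J}\le1$. For bounded $f\in L^2$ and $\xi\in\mathbb R^q$, put*

$$F(s)=E_x\Big(f(X_1)\exp\Big(i\int_0^1\big[(1+se(t))\xi+\eta(t)\big]\cdot h(X_t)\,dt\Big)\Big).$$

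*Then, with $C_J$ depending only on $J,a,b,\|h\|$ and the dimensions,*

$$|F^{(j)}(s)|\le C_J\,t_0^{-d/4}\|f\|_{L^2}(1+\|\eta\|_{C^J})^J,\qquad 0\le j\le J,\quad |s|\le\tfrac14.\tag{2.3}$$

**Proof.** 1) Write $L=\frac12\operatorname{div}(bb^*\nabla)+\tilde a\cdot\nabla$ with $\tilde a$ bounded. Let $\Omega$ be the open set of pairs $(\kappa,\zeta)\in C([t_0,1];\mathbb C\times\mathbb C^q)$ with $\|\kappa-1\|<1/2$ and $\|\operatorname{Im}\zeta\|<1$. For such a pair consider

$$\partial_tu+\kappa(t)Lu+i\,\zeta(t)\cdot h\,u=0\quad\text{on }[t_0,1],\qquad u(1)=f.\tag{2.4}$$

The form of $-\kappa L-i\zeta\cdot h$ is bounded on $H^1$. Its real part is at least $C^{-1}\|\nabla u\|_{L^2}^2-C\|u\|_{L^2}^2$, with $C$ uniform on $\Omega$, because $\operatorname{Re}\zeta$ contributes only to the imaginary part.

By Lions' theorem [15, Chapter 3], the map $u\mapsto(\partial_tu+\kappa Lu+i\zeta\cdot hu,\ u(1))$ is therefore an isomorphism from $L^2(H^1)\cap H^1(H^{-1})$ onto $L^2(H^{-1})\times L^2$. It is a continuous affine function of $(\kappa,\zeta)$. Hence $U(\kappa,\zeta):=u(t_0)$ is holomorphic from $\Omega$ to $L^2$.

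The energy inequality and Gronwall's lemma give $\|U\|_{L^2}\le C\|f\|_{L^2}$ on all of $\Omega$. By Cauchy's inequalities, the derivatives of $U$ of order at most $J$ are bounded by $C_J\|f\|_{L^2}$ at every real point with $\|\kappa-1\|\le1/3$.

2) The complex measure $E_x(e^{i\xi\cdot A_{t_0}};X_{t_0}\in dx')$ has a density $v$ with $\|v\|_{L^2}\le Ct_0^{-d/4}$. The Markov property and the Feynman–Kac formula give
$$F(s)=\int v\;U\big(1,(1+se)\xi+\eta\big)\,dx'.$$

Since $\int e=0$, the map $t\mapsto t+s\int_0^te$ is a diffeomorphism of $[t_0,1]$. Let $\tau_s$ be its inverse and $\kappa_s=\tau_s'=1/(1+s\,e\circ\tau_s)$, so that $\|\kappa_s-1\|\le1/3$. Substituting $u\circ\tau_s$ for $u$ in (2.4) yields

$$U\big(1,(1+se)\xi+\eta\big)=U\big(\kappa_s,\ \xi+\kappa_s\,\eta\circ\tau_s\big).$$

On the right, $s$ no longer multiplies $\xi$. The $s$-derivatives of the argument, of orders $1$ to $J$, are bounded in sup-norm by $C_J(1+\|\eta\|_{C^J})$. The chain rule gives (2.3). $\square$

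**2-3)** Put $D_t=A_t-tA_1$. We measure the non-flatness of a path by

$$\omega=\min_{\theta\in\mathbb K,\,|\theta|=1}\ \sup_{t\le1}|\theta\cdot D_t|.$$

Fix a smooth non-decreasing function $\chi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $K\ge3$ and $1\le k\le K$ set

$$\chi_k(t)=\chi(Kt-k),\qquad e_k=\chi_k-\frac{\int_0^1\chi_k}{\int_0^1\chi_1}\,\chi_1,\qquad Z_k=\int_0^1e_k(t)h(X_t)\,dt.$$

Each $e_k$ has integral zero, vanishes on $[0,1/K]$, and satisfies $\|e_k\|_{C^J}\le C_JK^J$. Moreover $|Z_k|\le C$ and $Z_k=-D_{k/K}+O(1/K)$. Since $D$ is Lipschitz,

$$\max_k|\xi\cdot Z_k|\ge|\xi|\,(\omega-C/K),\qquad\xi\in\mathbb K.\tag{2.5}$$

**2-4) The Euler scheme.** Let $X^m$ be the continuous Euler scheme with step $1/m$, driven by $W$ and started at $X_0$. With independent uniform variables $U_j$ on $[0,1]$, put

$$Y^m_k=\frac1m\sum_{j=0}^{mk-1}h\big(X^m_{(j+U_j)/m}\big)+\sigma W'_k.$$

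One unit of time costs at most $4m$ simulated variables. Write $\Delta Y_k=Y_k-Y_{k-1}$ and
$$\mathcal R_m=|X^m_N-X_N|+\sum_{k\le N}|\Delta Y^m_k-\Delta Y_k|.$$

**Proposition 2.2** *For all $\beta<1/2$ and $M>0$, we have $\sup_xP_x(\mathcal R_m>m^{-\beta})\le Cm^{-M}$.*

**Proof.** It suffices to show $\|\mathcal R_m\|_{L^s(P_x)}\le Cm^{-\beta}$ for all $s\ge2$ and $\beta<1/2$. The standard Euler estimates bound $\sup_t|X^m_t-X_t|$, and each increment $|X^m_t-X^m_{\lfloor mt\rfloor/m}|$, by $Cm^{-1/2}$ in every $L^s$. By Hoeffding's inequality conditionally on $W$, the same holds for the difference between the random Riemann sum and $\int_0^kh(X^m_t)dt$.

It remains to compare $\int_0^kh(X^m_t)dt$ with $\int_0^kh(X_t)dt$. We use the classical Itô–Tanaka argument. By (2.1), we may replace $h$ by $h1_{\{|\cdot-x|\le m\}}$. Take $p\ge2s(d+1)$ and solve $(\lambda_0-L)u=h$. Then $\|u\|_{W^{2,p}}\le Cm^{d/p}$, and the same bound holds for the $C^{1,1-d/p}$ norm. Itô's formula, which extends to $u$ by (2.2), gives

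$$\int_0^kh(X_t)dt=\lambda_0\int_0^ku(X_t)dt-u(X_k)+u(x)+\int_0^k\nabla u(X_t)b(X_t)dW_t.$$

The corresponding formula for $X^m$ has $b$ evaluated at $X^m_{\lfloor mt\rfloor/m}$, and an additional term bounded by
$$C\int_0^k(|\nabla u|+|\nabla^2u|)(X^m_t)\,|X^m_t-X^m_{\lfloor mt\rfloor/m}|\,dt.$$
By Hölder's inequality and (2.2), this term has $L^s$ norm at most $Cm^{d/p-1/2}$. By Burkholder's inequality, the other terms differ by at most $Cm^{d/p}m^{-(1-d/p)/2}$. Now take $p$ large. $\square$

## 3 Nearly flat paths

Paths with small $\omega$ need not be rare. We show that their endpoints concentrate near a small deterministic set.

**Theorem 3.1** *There is a Borel set $\mathcal E_0\subset\mathbb K$, of Hausdorff dimension at most $\dim\mathbb K-1$, with the following property. For $z\notin\mathcal E:=\Lambda^{-1}\mathcal E_0$ and $M>0$, there are $p,C$ such that*

$$P_x\big(\omega\le w,\ |\Lambda(A_1-z)|\le w\big)\le Cw^M(1+|x|)^p,\qquad x\in\mathbb R^d,\ 0<w\le1.\tag{3.1}$$

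**Proof.** Only $\Lambda h$ is involved, so we may assume $\mathbb K=\mathbb R^q$ and, by scaling, $|h|\le1$. A $k$-flat is an affine subspace of dimension $k$; the empty set is the $(-1)$-flat. For a flat $V$, let $V^\delta$ be the set of points of the closed unit ball within distance $\delta$ of $V$. Put $\omega_{-1}=\infty$ and

$$\omega_k=\min_U\ \sup_{t\le1}\operatorname{dist}(D_t,U),\qquad 0\le k\le q-1,$$

where $U$ ranges over linear subspaces of dimension $k$. Thus $\omega_{q-1}=\omega$.

Fix an integer $\gamma\ge q+2$. In steps 1 to 3 we construct, for each large integer $T$, a union $\mathcal F_T$ of at most $T^{3dq}$ proper flats such that, for $|x|\le T$ and $0\le k\le q-1$,

$$P_x\big(\omega_{k-1}>T^{-1/4},\ \omega_k\le T^{-\gamma},\ \operatorname{dist}(A_1,\mathcal F_T)>T^{q+1-\gamma}\big)\le Ce^{-\sqrt T/2}.\tag{3.2}$$

It is important that the exponent $3dq$ does not depend on $\gamma$.

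1) Let $\Delta_j=T(A_{j/T}-A_{(j-1)/T})$ for $1\le j\le T$. These vectors lie in the unit ball and their average is $A_1$. Define a measure of total mass at most $CT^{3d/2}$ by

$$\rho(S)=C_0T^{d/2}\int_{|x'|\le2T}P_{x'}(\Delta_1\in S)\,dx',$$

where $C_0$ is the constant in the density bound of 2-1. For $j\ge2$, the event $\{\Delta_j\in S,\ |X_{(j-1)/T}|\le2T\}$ has conditional probability at most $\rho(S)$ given the past at time $(j-2)/T$.

Suppose $\rho(S)\le1/T$. The probability that $n$ of these events with indices of a given parity occur is then at most $\binom Tn T^{-n}\le1/n!$. Together with (2.1), this gives

$$P_x\big(\#\{j:\Delta_j\in S\}>\sqrt T\big)\le Ce^{-\sqrt T},\qquad|x|\le T.\tag{3.3}$$

2) Fix $k$ and put $\delta=3T^{1-\gamma}$. We have $\Delta_j-A_1=T(D_{j/T}-D_{(j-1)/T})$. So if $\omega_k\le T^{-\gamma}$, all the $\Delta_j$ lie within $2T^{1-\gamma}$ of a $k$-flat through $A_1$. Discretizing the base point and an orthonormal frame, we obtain a deterministic family $\mathcal N$ of at most $T^{C\gamma}$ $k$-flats such that, on this event, some $V\in\mathcal N$ satisfies

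$$\Delta_j\in V^\delta\ \text{ for all }j,\qquad\text{hence}\qquad A_1\in V^\delta.\tag{3.4}$$

Call $V\in\mathcal N$ *heavy* if $\rho(V^\delta\setminus U^{1/\sqrt T})>1/T$ for every $(k-1)$-flat $U$. For each $V$ which is not heavy, choose a flat $U_V$ violating this inequality and apply (3.3). Outside an event of probability at most $CT^{C\gamma}e^{-\sqrt T}$, each set $V^\delta\setminus U_V^{1/\sqrt T}$ contains $\Delta_j$ for at most $\sqrt T$ indices $j$.

Outside that event, suppose (3.4) holds with $V$ not heavy. For $k=0$ this is impossible. For $k\ge1$, all but $\sqrt T$ of the $\Delta_j$ lie within $T^{-1/2}$ of $U_V$. Write $U_V=v+U$ with $U$ linear and $|v|\le2$. Summing over $j$ gives $\operatorname{dist}(A_t-tv,U)\le CT^{-1/2}$ for all $t$, and thus $\omega_{k-1}\le CT^{-1/2}\le T^{-1/4}$.

Therefore, outside the exceptional event, the first two conditions in (3.2) force $A_1\in V^\delta$ for a heavy $V$.

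3) For heavy $V$, let $S_V$ be the set of $(v_0,\dots,v_k)\in(V^\delta)^{k+1}$ such that each $v_i$ is at distance more than $T^{-1/2}$ from the affine hull of its predecessors. Choosing the points one after another gives $\rho^{\otimes(k+1)}(S_V)\ge T^{-(k+1)}$.

Take a maximal family of heavy flats whose sets $S_V$ are pairwise disjoint. It has at most $(CT^{1+3d/2})^{k+1}$ members. Let $\mathcal F_T$ be the union of all these flats over $k$. For large $T$ there are at most $T^{3dq}$ of them.

Any heavy $V$ shares a tuple $(v_0,\dots,v_k)$ with some member $V'$ of the family. For $k\ge1$, the matrix with columns $v_i-v_0$ has bounded singular values with product at least $T^{-k/2}$. Its least singular value is thus at least $T^{-k/2}/C$, which is much larger than $\delta$. Consequently the projections of the $v_i$ on $V$ form an affine basis of $V$. In this basis, the projection of any $v\in V^\delta$ has barycentric coordinates bounded by $CT^{k/2}$.

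Every $v_i$ is within $\delta$ of both $V$ and $V'$, so
$$\operatorname{dist}(v,V')\le C\delta T^{k/2}\le T^{q+1-\gamma}.$$
This also holds trivially for $k=0$, and (3.2) follows.

4) Put $\varrho_T=2T^{q+1-\gamma}$, and let $\mathcal E^\gamma$ be the set of $z$ such that $\operatorname{dist}(z,\mathcal F_T)\le\varrho_T$ for infinitely many $T$. Within a bounded set, the $\varrho_T$-neighbourhood of $\mathcal F_T$ is covered by $CT^{3dq}\varrho_T^{1-q}$ balls of radius $\varrho_T$. Summing over $T$ gives

$$\dim\mathcal E^\gamma\le q-1+\frac{3dq+1}{\gamma-q-1}.$$

Hence $\mathcal E_0=\bigcap_\gamma\mathcal E^\gamma$ has dimension at most $q-1$.

5) Let $z\notin\mathcal E^\gamma$. It suffices to prove (3.1) for small $w$. Set
$$G=\gamma(4\gamma)^{q-1},\qquad T=\lfloor w^{-1/G}\rfloor,\qquad T_k=T^{(4\gamma)^k}.$$
Then $T_k^{-1/4}=T_{k-1}^{-\gamma}$ and $w\le T_{q-1}^{-\gamma}$.

On the event in (3.1), there is a smallest $k\ge0$ with $\omega_k\le T_k^{-\gamma}$. For this $k$ we have $\omega_{k-1}>T_k^{-1/4}$, and
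$$\operatorname{dist}(A_1,\mathcal F_{T_k})>\varrho_{T_k}-w\ge T_k^{q+1-\gamma}.$$
If $|x|\le T$, then (3.2) bounds the probability by $Ce^{-\sqrt T/2}\le Cw^M$. If $|x|>T$, then $w^M(1+|x|)^{MG}\ge1$. $\square$

## 4 The filter

For $\varphi\in C_c^\infty(\mathbb R^q)$ and $0<\varepsilon\le1$, put $\varphi_\varepsilon(u)=\varepsilon^{-q}\varphi(u/\varepsilon)$ and

$$R^\varepsilon_zf(x)=E_x\big(f(X_1)\varphi_\varepsilon(Y_1-z)\big).$$

**Theorem 4.1** *For each $z\notin\mathcal E$ there are linear operators $H^\nu_z$, $\nu\in\mathbb N^q$, on Borel functions of polynomial growth, with the following property. For all $p\ge0$, $\ell\ge1$ and $\varphi$, there are $p',C$ such that $|H^\nu_zf|_{p'}\le C|f|_p$ for $|\nu|<\ell$, and*

$$\Big|R^\varepsilon_zf-\sum_{|\nu|<\ell}\frac{\varepsilon^{|\nu|}}{\nu!}\Big(\int u^\nu\varphi(u)\,du\Big)H_z^\nu f\Big|_{p'}\le C\varepsilon^\ell|f|_p.\tag{4.1}$$

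Write $\Phi(\xi)=E_x(f(X_1)e^{i\xi\cdot(Y_1-z)})$. For $\lambda\ge1$ and a smooth function $g$ supported in $\{1/2\le|\xi|\le2\}$, set $I_\lambda(g)f(x)=\int g(\xi/\lambda)\Phi(\xi)\,d\xi$.

**Lemma 4.2** *For each $M$ there are $\delta>0$, $J$ and $C$ such that, for all $x,z,\lambda,g$ and bounded $f$,*

$$|I_\lambda(g)f(x)|\le C\|f\|\,\|g\|_{C^J}\Big(\lambda^{-M}+\lambda^qP_x\big(\omega\le\lambda^{-\delta},\ |\Lambda(A_1-z)|\le\lambda^{-\delta}\big)\Big).$$

**Proof.** Choose integers $n\ge M+q+d/2+1$ and $J\ge4(M+q)$. We may suppose that $\|f\|\le1$, that $\|g\|_{C^J}\le1$, and that $\lambda$ is large. By (2.1), we may also suppose that $f$ vanishes outside the ball $B(x,\lambda)$. Put $K=\lceil\lambda^{2\delta}\rceil$, with $\delta\le1/8$ so small that $K^{d/4+2n(2n+1)}\le C\lambda$. With the variables $Z_k$ of 2-3, define
$$S(\xi)=\frac1\lambda\sum_{k\le K}(\xi\cdot Z_k)^2.$$

1) We first prove that, for every $\xi$,

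$$\big|E_x\big(f(X_1)e^{i\xi\cdot A_1}(1-e^{-S(\xi)/2})^n\big)\big|\le C\lambda^{-M-q}.\tag{4.2}$$

Let $e=\sum_kG_ke_k$, where the $G_k$ are auxiliary independent standard normal variables, with expectation denoted by $\tilde E$. Let $F_e$ be the function of Proposition 2.1 with $\eta=0$. Expanding the $n$th power shows that the expectation in (4.2) equals

$$\sum_{j=0}^n(-1)^j\binom nj\,\tilde E\,F_e\big(\sqrt{j/\lambda}\big).\tag{4.3}$$

For every real $s$, the value $F_e(s)$ differs from its Taylor polynomial of degree $2n-1$ at $0$ by at most
$$CK^{d/4}\lambda^{d/2}\big(|s|\,\|e\|_{C^{2n}}\big)^{2n}.$$
When $|s|\|e\|_{C^{2n}}\le1/4$, this follows from (2.3) applied to $e/\|e\|_{C^{2n}}$ with $t_0=1/K$. Otherwise it follows from $|F_e|\le1$ and the bounds (2.3) on the Taylor coefficients.

The odd coefficients have $\tilde E$-mean zero. The even terms give polynomials in $j$ of degree less than $n$, which the alternating sum in (4.3) annihilates. Finally $\tilde E\|e\|_{C^{2n}}^{2n}\le CK^{2n(2n+1)}$, so the remainders contribute at most $C\lambda^{d/2+1-n}$. This proves (4.2).

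2) By (4.2), up to $O(\lambda^{-M})$ the quantity $I_\lambda(g)f(x)$ is a fixed linear combination of the $E_x(f(X_1)\Xi_j)$, $1\le j\le n$, where

$$\Xi_j=\int g(\xi/\lambda)\,e^{-|\sigma^*\xi|^2/2}\,e^{-jS(\xi)/2}\,e^{i\xi\cdot(A_1-z)}\,d\xi.$$

Always $|\Xi_j|\le C\lambda^q$. We show that $|\Xi_j|\le C\lambda^{-M}$ off the event in the statement.

Suppose first that $\omega>\lambda^{-\delta}$, and let $|\xi|\ge\lambda/2$. If $|\xi-\Lambda\xi|\ge\sqrt\lambda$, then $|\sigma^*\xi|^2\ge\lambda/C$. If not, (2.5) gives $\max_k|\xi\cdot Z_k|\ge\lambda^{1-\delta}/8$, so $S(\xi)\ge\lambda^{3/4}/64$. Either way the integrand is smaller than any power of $1/\lambda$.

Suppose next that $|\Lambda(A_1-z)|>\lambda^{-\delta}$. Integrate by parts $J$ times in the direction of $\Lambda(A_1-z)$. Along this direction $\sigma^*\xi$ is constant, and $S$ is a non-negative quadratic polynomial with leading coefficient at most $CK/\lambda$. The $i$th derivative of $e^{-jS/2}$ is therefore bounded by $C(K/\lambda)^{i/2}$. Each integration gains a factor $C\lambda^\delta(K/\lambda)^{1/2}\le C\lambda^{-1/4}$, which suffices. $\square$

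**Proof of Theorem 4.1.** On $B(x,\lambda)$ we have $|f|\le(1+|x|)^p(1+\lambda)^p|f|_p$, and the complement is negligible by (2.1). Lemma 4.2 and Theorem 3.1 therefore provide $p'\ge p$, $J$ and $C$ with

$$|I_\lambda(g)f|_{p'}\le C\lambda^{-\ell-1}\|g\|_{C^J}|f|_p.\tag{4.4}$$

Fix a smooth dyadic partition of unity $1=g_0+\sum_{j\ge0}g(2^{-j}\cdot)$, with $g_0$ supported in the unit ball. For a smooth function $\psi$, put

$$\langle\psi\rangle f=\int g_0\,\psi\,\Phi\,d\xi+\sum_{j\ge0}I_{2^j}\big(g\,\psi(2^j\cdot)\big)f.$$

Suppose that $|\psi|\le c$ on the unit ball, and that $|\partial^\nu\psi(\xi)|\le c|\xi|^{\ell-|\nu|}$ for $|\xi|\ge1/2$ and $|\nu|\le J$. Then (4.4) shows that the series converges and that $|\langle\psi\rangle f|_{p'}\le Cc|f|_p$.

Define $H^\nu_z=(2\pi)^{-q}\langle(-i\xi)^\nu\rangle$. With $\hat\varphi(\xi)=\int\varphi(u)e^{-i\xi\cdot u}du$, Fourier inversion gives $R^\varepsilon_z=(2\pi)^{-q}\langle\hat\varphi(\varepsilon\,\cdot)\rangle$. The difference between $\hat\varphi(\varepsilon\,\cdot)$ and its Taylor polynomial of degree $\ell-1$ satisfies the above conditions with $c=C\varepsilon^\ell$. This is (4.1). $\square$

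Write $H_z=H^0_z$. Taking $\varphi\ge0$ in (4.1) shows that $H_z$ is a positive kernel, measurable in $z$. It also shows that, for bounded $f\ge0$, the measure $E_x(f(X_1);Y_1\in dz)$ has finite upper density at every $z\notin\mathcal E$. By the differentiation theorem for measures, its singular part is carried by $\mathcal E$, and off $\mathcal E$ it equals $H_zf(x)\,dz$.

By the Markov property, $\mu H_{z_1}\cdots H_{z_N}1$ is thus the density of the increments on $(\mathcal E^c)^N$. It is finite because $\mu$ has all moments. An observation is **regular** if its increments avoid $\mathcal E$ and this density is positive. At regular observations, a version of the filter is

$$\pi_Nf=\frac{\Gamma f}{\Gamma1},\qquad\Gamma f=\mu H_{z_1}\cdots H_{z_N}f.\tag{4.5}$$

**Theorem 4.3** *There is a countable family $\mathcal V$ of proper affine subspaces of $\mathbb K$, each having a preimage of positive Lebesgue measure under $\Lambda h$, with the following property. Almost surely, either the observation is regular or $\Lambda\Delta Y_k\in\bigcup\mathcal V$ for some $k$. Under (F), the family $\mathcal V$ is empty.*

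**Proof.** By the Markov property, it is enough to show that $P_x(\Lambda A_1\in\mathcal E_0\setminus\bigcup\mathcal V)=0$ for every $x$. Again we may assume $\mathbb K=\mathbb R^q$.

1) We show that the law of $A_1$ on $\{\omega>0\}$ is absolutely continuous, so that it does not charge $\mathcal E_0$. By (2.5), on this event $Z=(Z_1,\dots,Z_K)$ spans $\mathbb R^q$ for large $K$.

Fix $K$. Let $\psi\ge0$ be smooth with compact support in the open set of spanning $K$-tuples, and let $f$ be the indicator of a ball. The functions $\psi_\theta(Z)=\psi(Z)/\sum_k(\theta\cdot Z_k)^{2q}$, for $|\theta|=1$, form a bounded family in $C_c^\infty$. With $\theta=\xi/|\xi|$,

$$|\xi|^{2q}E_x\big(f(X_1)\psi(Z)e^{i\xi\cdot A_1}\big)=\sum_k\int\frac{\hat\psi_\theta(v)}{(2\pi)^{qK}}\,E_x\Big(f(X_1)(\xi\cdot Z_k)^{2q}e^{i\xi\cdot A_1+i\sum_lv_l\cdot Z_l}\Big)dv.$$

Apply (2.3) at $s=0$, with $j=J=2q$, with $e$ a multiple of $e_k$, and with $\eta=\sum_lv_le_l$. It bounds the last expectation by $C(1+|v|)^{2q}$, uniformly in $\xi$. Hence the measure $E_x(f(X_1)\psi(Z);A_1\in dz)$ has an integrable Fourier transform. Countably many choices of $(K,\psi,f)$ cover $\{\omega>0\}$.

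2) Let $\rho_0$ be the image under $h$ of the standard Gaussian law. Let $\mathcal V$ consist of those $k$-flats, $0\le k<q$, which are spanned with positive probability by $k+1$ independent points of law $\rho_0$. For each $k$ these events are disjoint, so $\mathcal V$ is countable. Each $V\in\mathcal V$ has $\rho_0(V)>0$.

Let $V(X)$ be the affine hull of the support of the occupation measure of $(h(X_t))_{t\le1}$. It contains $A_1$, and it is a proper flat when $\omega=0$.

Fix $k<q$ and sample $h(X_t)$ at $2k+2$ independent uniform times. Let $\mathcal A$ be the event that the first $k+1$ and the last $k+1$ samples span the same $k$-flat, and that this flat is not in $\mathcal V$. The law of the samples is absolutely continuous with respect to $\rho_0^{\otimes(2k+2)}$, so Fubini's theorem gives $P_x(\mathcal A)=0$. But $P_x(\mathcal A\mid X)>0$ whenever $V(X)$ is a $k$-flat outside $\mathcal V$. Thus $A_1\in\bigcup\mathcal V$ almost surely on $\{\omega=0\}$. $\square$

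## 5 The algorithms

Fix a regular observation and a bounded Lipschitz function $f$. Let $\varphi$ be smooth, supported in the unit ball, and of order $\ell$. This means that $\int\varphi=1$ and $\int u^\nu\varphi(u)du=0$ for $0<|\nu|<\ell$. Such kernels exist for every $\ell$, and can be taken non-negative for $\ell\le2$.

Write $[u/v]$ for the ratio truncated to $[-\|f\|,\|f\|]$, with value $0$ if $v=0$. Distinguishing whether $|v-\Gamma1|\le\Gamma1/2$ or not, we get

$$\big|[u/v]-\pi_Nf\big|\le\frac4{\Gamma1}\big(|u-\Gamma f|+\|f\|\,|v-\Gamma1|\big).\tag{5.1}$$

**5-1) The interacting algorithm.** Fix integers $n,m$ and a bandwidth $\varepsilon\le1$.

- **Notation:** Step $k$ produces points $X^i_k$ and real weights $w^i_k$, for $i\le n$. Set $W_kf=\frac1n\sum_iw^i_kf(X^i_k)$ and $\bar W_kf=\frac1n\sum_i|w^i_k|f(X^i_k)$. Initially $W_0=\bar W_0=\mu$.

- **Step $k\ge1$:** Independently for each $i$, draw a particle according to $\bar W_{k-1}/\bar W_{k-1}1$, and let $s^i$ be the sign of its weight ($s^i=1$ if $k=1$). From this point simulate a copy $(X^i_k,Y^i_k)$ of $(X^m_1,Y^m_1)$. Put $w^i_k=s^i\,(\bar W_{k-1}1)\,\varphi_\varepsilon(Y^i_k-z_k)$. If $\bar W_{k-1}1=0$, set $W_k=\bar W_k=0$.

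The output is $\Psi_Nf=[W_Nf/W_N1]$. For $\varphi\ge0$, the weighting and selection are those of [6, Section 5].

**Theorem 5.1** *For every $\beta\in(0,1/2)$ there is $B_N$, independent of $f,n,m,\varepsilon$, such that*

$$E\big(|\Psi_Nf-\pi_Nf|\big)\le B_N\|f\|'\Big(\varepsilon^\ell+\frac1{\varepsilon m^\beta}+\frac1{\sqrt{n\varepsilon^q}}\Big).\tag{5.2}$$

**Remark:** Take $\varphi\ge0$, $\varepsilon=n^{-1/(2+q)}$ and $m^\beta\ge\varepsilon^{-2}$. Then (5.2) gives $n^{-1/(2+q)}$, the rate in the number of particles obtained in [6, Theorem 5.1] when the whole pair $(X,Y)$ is elliptic.

**Proof.** The error is at most $2\|f\|$, so we may assume $m^{-\beta}\le\varepsilon$ and $n\varepsilon^q\ge1$. Put

$$G^\varepsilon f=f(X_N)\prod_{k\le N}\varphi_\varepsilon(\Delta Y_k-z_k),$$

and define $G^{\varepsilon,m}f$ in the same way from $(X^m,Y^m)$.

1) We have $E(G^\varepsilon f)=\mu R^\varepsilon_{z_1}\cdots R^\varepsilon_{z_N}f$. Replace the factors by the $H_{z_k}$ one at a time. By Theorem 4.1, each factor raises the order of polynomial growth by a finite amount, and $\mu$ has all moments. Hence

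$$|E(G^\varepsilon f)-\Gamma f|\le C\varepsilon^\ell\|f\|.\tag{5.3}$$

Applying Theorem 4.1 to a non-negative kernel which is at least $1$ on the ball of radius $2$, we also get

$$P\big(|\Delta Y_k-z_k|\le2\varepsilon\text{ for all }k\big)\le C\varepsilon^{qN}.\tag{5.4}$$

2) On $\{\mathcal R_m\le m^{-\beta}\}$, the difference $G^{\varepsilon,m}f-G^\varepsilon f$ vanishes outside the event in (5.4), and is bounded by $C\|f\|'\varepsilon^{-qN-1}m^{-\beta}$. The complementary event is negligible by Proposition 2.2, since $1/\varepsilon\le m^\beta$. Thus

$$E|G^{\varepsilon,m}f-G^\varepsilon f|\le\frac{C\|f\|'}{\varepsilon m^\beta}.\tag{5.5}$$

Let $Q_kg(x)=E_x(g(X^m_1)\varphi_\varepsilon(Y^m_1-z_k))$, and let $\bar Q_k$ be the same kernel with $|\varphi|$ in place of $\varphi$. The same splitting over one unit of time, with (2.1) and Theorem 4.1, shows that for every $p$ there is $p'$ with

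$$|Q_kg|_{p'}+|\bar Q_kg|_{p'}\le C|g|_p.\tag{5.6}$$

3) Given the first $k-1$ steps, $W_kg$ and $\bar W_kg$ have means $W_{k-1}Q_kg$ and $\bar W_{k-1}\bar Q_kg$. Both conditional variances are at most
$$\frac C{n\varepsilon^q}\,(\bar W_{k-1}1)\,\big(\bar W_{k-1}\bar Q_k(g^2)\big).$$
Using (5.6) and induction on $k$, simultaneously for all $p$, we obtain

$$E\big((\bar W_kg)^2\big)\le C|g|_p^2,\qquad E\big((W_kg-\mu Q_1\cdots Q_kg)^2\big)\le\frac{C|g|_p^2}{n\varepsilon^q}.\tag{5.7}$$

Since $\mu Q_1\cdots Q_Nf=E(G^{\varepsilon,m}f)$, it remains to insert (5.3), (5.5) and (5.7), for $f$ and for $1$, into (5.1). $\square$

The procedure uses at most $n(4m+1)N$ variables. Take $n$ of order $\varepsilon^{-2\ell-q}$ and $m$ of order $\varepsilon^{-(\ell+1)/\beta}$. Then (1.3) holds with
$$\alpha=2+\frac q\ell+\frac{\ell+1}{\beta\ell},$$
which can be made as close to $4$ as we wish.

**5-2) The multilevel algorithm.** Fix an integer $J$.

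- **Level 0:** Average $2^J$ independent copies of $G^{\varepsilon,1}f$.

- **Level $j$, for $1\le j\le J$:** Average $2^{J-j}$ independent copies of $G^{\varepsilon,2^j}f-G^{\varepsilon,2^{j-1}}f$. Within each copy, the two schemes share $X_0$, $W$ and $W'$.

The levels are independent. Let $\hat\Gamma f$ be the sum of these averages, and put $\hat\Pi^r_Nf=[\hat\Gamma f/\hat\Gamma1]$. The cost is at most $CN(J+1)2^J$, and we take the largest $J$ allowed by the budget $r$.

**Theorem 5.2** *For every $\alpha>2$, one can choose $\varphi$ and $\varepsilon=\varepsilon(r)$, depending only on $\alpha,q,N$, so that (1.3) holds at every regular observation. The constant $B_N$ is independent of $r$ and $f$.*

**Proof.** Proposition 2.2 gives $\|G^{\varepsilon,m}f-G^\varepsilon f\|_{L^2}\le C\|f\|'\varepsilon^{-qN-1}m^{-\beta}$ for all $m$ and $\varepsilon$. Since $\beta<1/2$,

$$\operatorname{Var}(\hat\Gamma f)\le C(\|f\|')^2\varepsilon^{-2qN-2}\sum_{j\le J}2^{j-J}2^{-2\beta j}\le C(\|f\|')^2\varepsilon^{-2qN-2}2^{-2\beta J}.$$

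The mean of $\hat\Gamma f$ is $E(G^{\varepsilon,2^J}f)$. With (5.3), we find
$$E|\hat\Gamma f-\Gamma f|\le C\|f\|'\big(\varepsilon^\ell+\varepsilon^{-qN-1}2^{-\beta J}\big).$$
Choose $\varepsilon^{\ell+qN+1}=2^{-\beta J}$, with $\beta$ and $\ell$ such that $\beta\ell/(\ell+qN+1)>1/\alpha$. Since $2^J\ge r/(C\log r)$ for large $r$, the result follows from (5.1). $\square$

## 6 Comments and a counterexample

**6-1)** The restriction to regular observations cannot be removed. Take $d=q=N=1$, $\sigma=0$ and $X=W$. Let $f\ge0$ be a non-zero Lipschitz function supported in $[-2,-1]$.

**Proposition 6.1** *Let $(\hat\Pi^r)_{r\ge1}$ be randomized procedures, each of which almost surely reads finitely many values of $h$, and let $\delta_r\to0$. There is $h\in C_b^\infty$ with $P(Y_1=0)>1/2$ such that, at the observation $y_1=0$, we have $E|\hat\Pi^rf-\pi_1f|\ge\delta_r$ for infinitely many $r$.*

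**Proof.** Let $h\ge0$ be continuous, with $\theta=\inf\{h>0\}\in[1,2]$. Then $\{Y_1=0\}=\{\max_{t\le1}W_t\le\theta\}$, an event of probability greater than $1/2$. If $\phi$ is the standard normal density, the reflection principle gives

$$\pi_1f=G(\theta):=\frac{\int f(x)(\phi(x)-\phi(2\theta-x))\,dx}{P(|W_1|\le\theta)}.$$

The function $G$ is analytic on $(0,\infty)$. Its limits at $0$ and $\infty$ are $\sqrt{2\pi}\int|x|f\phi$ and $\int f\phi$, which differ. So $G$ is constant on no interval.

We construct functions $h_k$ with left endpoints $\theta_k\in(1,2]$, starting from a smooth bump with $\theta_1=2$. At stage $k$, choose a non-trivial compact interval $I\subset(1,\theta_k)$ with $d_k:=\min_I|G-G(\theta_k)|>0$. Take it so close to $\theta_k$ that $|G-G(\theta_k)|\le2^{-k}d_j/4$ on $I$ for all $j<k$. Then choose $r_k>r_{k-1}$ with $\delta_{r_k}\le d_k/16$.

Consider the run with budget $r_k$ on $h_k$, and the runs with budget $r_j$ on $h_{j+1}$ for $j<k$. Only countably many points are read with positive probability by these runs. Hence some subinterval of $I$ is visited by each of them with probability at most $2^{-k}/10$. Place in it a non-zero smooth bump $v_k\ge0$ with $\|v_k\|_{C^k}\le2^{-k}$.

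With a common random seed, the runs with budget $r_k$ on $h_k$ and on $h_k+v_k$ agree with probability at least $0.9$. So for one of these two functions, which we call $h_{k+1}$, the error is at least $d_k/2$ with probability at least $0.45$.

Let $h=\lim h_k$, with left endpoint $\theta=\lim\theta_k$. Then $|G(\theta)-G(\theta_{k+1})|\le d_k/4$. The runs with budget $r_k$ on $h$ and on $h_{k+1}$ agree with probability at least $0.9$. The mean error on $h$ is therefore at least $0.35\,d_k/4\ge\delta_{r_k}$. $\square$

**6-2)** Theorem 4.1 cannot be strengthened to smoothness in a neighbourhood of almost every point. Take $d=q=1$, $\sigma=0$, and $X$ a Brownian motion with Gaussian initial law. Let $h(x)$ be the measure of $F\cap(-\infty,x]$, where $F$ is a compact nowhere dense set of positive measure. This function is bounded and Lipschitz, as in [6]. Its value on each gap of $F$ is an atom of $Y_1$, and these atoms are dense in the range of $h$.

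**6-3)** From a fixed starting point more can be true. *If $q=1$ and $h$ is merely bounded and continuous, then under $P_x$ the variable $A_1$ has a $C^\infty$ density on $\mathbb R\setminus\{h(x)\}$.*

Indeed, let $|z-h(x)|\ge c>0$. If $\omega\le w$ and $|A_1-z|\le w$, then $|A_t/t-z|\le2\sqrt w$ at $t=\sqrt w$. For small $w$, this forces $X$ to leave a fixed neighbourhood of $x$ before time $\sqrt w$. By (2.1), that has probability $O(w^M)$ for every $M$. Lemma 4.2 with $\sigma=0$ now shows that the dyadic pieces of the law, and all their derivatives, are uniformly summable over these $z$.

**6-4)** Our results concern the exponent $\alpha$. The constant $B_N$ depends on the model, on $N$ and on the observation, through the scale at which step 5 of Theorem 3.1 starts to apply. We have no bound for it in terms of the likelihood alone, as [6] has in the non-degenerate case. Theorem 5.1 also uses a finer Euler step than the Case C algorithm of [6], and we do not know whether the coarser step used there is sufficient.
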